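# How large are the entries of a good submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin proved that a nonsingular $r\times r$ submatrix of maximum volume contains an entry whose modulus is within a factor $2r^2+r$ of the largest one in the whole matrix. Their proof relies on an error estimate for skeleton approximation and on interlacing of singular values. We give a proof that needs only Cramer's rule and two expansions of one determinant. It also reduces the factor to $r^2$, which is best possible. With one more step, it gives the sharp factor $\nu r^2$ for a nonsingular submatrix whose volume is maximal up to a factor $\nu$.

## 1 Introduction

A large matrix can often be studied through a small submatrix with a large volume, that is, a large modulus of the determinant. One example is the search for the largest entry: we inspect a well-chosen $r\times r$ submatrix and ignore the rest. How much can be lost in this way?

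Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin answered this question in [1]. Write $|A|=\max_{ij}|a_{ij}|$. Their main theorem [1, Theorem 2] states that, if $A_\blacksquare$ is a nonsingular maximum-volume $r\times r$ submatrix of an arbitrary matrix $A$, then

$$|A_\blacksquare|\ge |A|/(2r^2+r). \tag{1}$$

When $\operatorname{rank}A=r$, they obtain the factor $r^2$, and the submatrix need only be dominant [1, Theorem 1]. Estimate (1) is used in the analysis of tensor cross interpolation [2, Remark 1], and the estimate for dominant submatrices motivates the optimization method of [3].

The proof of (1) in [1], which is the only one we have seen, splits an entry of $A$ into its skeleton approximation and an error. The error is bounded by a singular value, using a theorem of Goreinov and Tyrtyshnikov [4]. This singular value is then bounded by two applications of interlacing and a comparison of norms.

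Here we avoid both the splitting and the singular values. We border the submatrix with one row and one column, and expand the resulting determinant along its first row and along its last column. Equating the two expansions gives a formula for the corner entry, and the triangle inequality gives

$$|A_\blacksquare|\ge |A|/r^2$$

under exactly the hypotheses of (1).

The bordered matrix, and the observation that maximality bounds all its cofactors, come from [4]. Schork and Gondzio [5] point out that the argument of [4] needs only local maximality. Ullrich [6, Section 6.1] notes that a single row expansion of a minor of order $r+1$ bounds the skeleton error by $(r+1)|A|$. Lemma 1 below is essentially in [1], and we prove it again. What we add is the comparison of the two expansions and the sharp bounds for arbitrary rank that follow from it.

### 1.1 Notation

The matrix $A=[a_{ij}]$ is real or complex, of size $m\times n$, and $1\le r\le\min(m,n)$. Permutations of rows and columns do not affect our statements, so the chosen $r\times r$ submatrix $M$ is always placed in the upper left corner. We put

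$$s_i=\sum_{j=1}^r|a_{ij}|\quad(1\le i\le r),\qquad s(M)=s_1+\dots+s_r .$$

Clearly $s(M)\le r^2|M|$.

### 1.2 Definitions and a basic lemma

**Definition 1.** The *volume* of $M$ is $|\det M|$. We say that $M$ has *maximum volume* if no $r\times r$ submatrix of $A$ has a larger one.

**Definition 2.** A nonsingular $M$ is *dominant* if its volume cannot be increased by changing just one of its row indices or just one of its column indices.

By Cramer's rule, this agrees with the definition in [1]. A nonsingular submatrix of maximum volume is obviously dominant.

**Lemma 1.** *If $M$ is dominant, then $|a_{iq}|\le s_i$ for all $i\le r$ and all $q$.*

**Proof.** Only $q>r$ needs an argument. Solve $Mx=(a_{1q},\dots,a_{rq})^T$. By Cramer's rule, $|x_j|$ is the factor by which the volume changes when column $q$ replaces column $j$. Hence $|x_j|\le1$, and $|a_{iq}|=|\sum_{j\le r}a_{ij}x_j|\le s_i$. $\square$

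## 2 Estimates for the maximum element

We want to bound every entry of $A$ by $s(M)$. For a dominant $M$, Lemma 1 does this in the first $r$ rows and, by transposition, in the first $r$ columns. Any other entry $b$ is the corner of an $(r+1)\times(r+1)$ submatrix

$$\hat A=\begin{bmatrix}M&c\\ d^T&b\end{bmatrix}.$$

Let $w_{ij}$ be the $(i,j)$ cofactor of $\hat A$ divided by $\det M$. Expansion along the last column gives

$$\frac{\det\hat A}{\det M}=b+\sum_{i=1}^r c_i\,w_{i,r+1}. \tag{2}$$

This already recovers the rank-$r$ result of [1]. We do not need that result later, but it shows how the argument works.

**Theorem 1.** *If $A$ has rank $r$ and $M$ is a dominant $r\times r$ submatrix, then $|A|\le s(M)\le r^2|M|$.*

**Proof.** The left side of (2) is zero. Dominance gives $|w_{i,r+1}|\le1$ and Lemma 1 gives $|c_i|\le s_i$, so $|b|\le s(M)$. $\square$

What if the determinant does not vanish? We can eliminate it by expanding it a second time. This proves the main theorem.

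**Theorem 2.** *If $M$ is a nonsingular maximum-volume $r\times r$ submatrix of an arbitrary $m\times n$ matrix $A$, then*

$$|A|\le s(M)\le r^2|M|.$$

*In particular, (1) holds.*

**Proof.** Expansion along the first row gives

$$\frac{\det\hat A}{\det M}=\sum_{j=1}^r a_{1j}\,w_{1j}+c_1\,w_{1,r+1}.$$

Compare this with (2). The term containing $c_1$ cancels, leaving

$$b=\sum_{j=1}^r a_{1j}\,w_{1j}-\sum_{i=2}^r c_i\,w_{i,r+1}. \tag{3}$$

Up to sign, each cofactor of $\hat A$ is an $r\times r$ minor of $A$, so all $|w_{ij}|\le1$. By Lemma 1, $|c_i|\le s_i$. Therefore $|b|\le s_1+(s_2+\dots+s_r)=s(M)$. $\square$

## 3 Submatrices of nearly maximal volume

The proof of (1) is now complete. In this section we show that identity (3) also covers approximate maximality, and that the constants cannot be lowered.

### 3.1 Theoretical estimate

A practical search usually stops once exchanges bring little gain in volume. The following notion, taken from [5, Definition 2.2], describes such a submatrix.

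**Definition 3.** Let $\nu\ge1$. A nonsingular $M$ has *local $\nu$-maximum volume* if changing at most one row index and at most one column index, possibly both at once, always gives a volume of at most $\nu|\det M|$.

This holds, in particular, if $M$ is nonsingular and its volume is at least $1/\nu$ of the maximum. Repeating the proof of Theorem 2 would lose a factor $\nu^2$. We can do better, because we are free to choose which row comes first.

**Theorem 3.** *If $M$ is a nonsingular $r\times r$ submatrix of local $\nu$-maximum volume in $A$, then*

$$|A|\le\nu\, s(M)\le\nu r^2|M|.$$

**Proof.** The proof of Lemma 1 now gives $|x_j|\le\nu$. So the entries in the first $r$ rows, and likewise those in the first $r$ columns, are at most $\nu s(M)$ in modulus.

For any other entry $b$, form $\hat A$ as before. Then all $|w_{ij}|\le\nu$. Order the first $r$ rows so that $|w_{1,r+1}|\ge|w_{i,r+1}|$ for all $i\le r$. For $2\le i\le r$, overwriting the first row of $\hat A$ by its $i$-th row gives a singular matrix, so

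$$\sum_{j=1}^r a_{ij}\,w_{1j}+c_i\,w_{1,r+1}=0 .$$

It follows that $|c_iw_{i,r+1}|\le|c_iw_{1,r+1}|\le\nu s_i$. Identity (3) holds for every nonsingular $M$, and it yields $|b|\le\nu s_1+\nu(s_2+\dots+s_r)$. $\square$

### 3.2 Examples

The constants in all three theorems are sharp, for every $r\ge1$ and $\nu\ge1$. Let $e$ be the vector of $r$ ones, take $\varepsilon>0$, and put

$$M=ee^T+\varepsilon I_r,\qquad U=\begin{bmatrix}I_r\\ \sqrt\nu\,e^T\end{bmatrix},\qquad A=UMU^T .$$

The matrix $M$ is positive definite and is the upper left block of $A$, which has rank $r$. Each $r\times r$ submatrix of $U$ has volume $1$ or $\sqrt\nu$. Hence each $r\times r$ submatrix of $A$ has volume $\det M$, $\sqrt\nu\det M$ or $\nu\det M$. Thus Theorem 3 applies, and for $\nu=1$ so do Theorems 1 and 2.

The corner entry of $A$ is $\nu e^TMe=\nu s(M)$, so the bound $|A|\le\nu s(M)$ is attained. Moreover,

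$$\frac{|A|}{|M|}=\nu\,\frac{r^2+r\varepsilon}{1+\varepsilon}\longrightarrow\nu r^2\qquad(\varepsilon\to0).$$

Two more examples explain the hypotheses of Theorem 2. In $A=\operatorname{diag}(I_r,t)$ the block $I_r$ is dominant however large $t$ is, so dominance alone gives no estimate when the rank exceeds $r$. In $A=\operatorname{diag}(0_{r\times r},1)$ with $r\ge2$ the zero block has maximum volume, so nonsingularity cannot be dropped.

## 4 Conclusion

No entry of a matrix exceeds in modulus the sum of the moduli of the entries of a nonsingular maximum-volume submatrix. We derived this from Cramer's rule and two expansions of a bordered determinant. It implies the main theorem of [1] and replaces the factor $2r^2+r$ by the optimal $r^2$, the same factor as for matrices of rank $r$. For a nonsingular submatrix of local $\nu$-maximum volume, the optimal factor is $\nu r^2$.
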